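\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Construction and reorganization of minimally persistent formations in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimally persistent graph describes a formation of autonomous agents that keeps its shape with as few unilateral distance constraints as possible. We study how to build and reorganize such graphs in any dimension $d\geq 2$ by \emph{edge reorientations}. In a reorientation, one agent replaces one of its targets by any other agent for which the graph stays minimally persistent. We prove that every minimally persistent graph on $n>d^3$ vertices arises from a smaller one by a vertex addition and at most $3d-2$ reorientations. We then show that two minimally persistent graphs on the same $n>d^3$ vertices that differ in $k\geq1$ edges can be transformed into each other by at most $4k+O(d^2)$ operations, while $k$ are necessary. No agent joins or leaves, and minimal persistence holds throughout. The operations are reorientations, except for at most $d(d+1)$ edge reversals, and no reversal is used if the out-degrees of the two graphs agree. For $n\geq 2d^3$, the reorganization can also be done by $O(k+d)$ operations grouped in $O(d^2+d\log k)$ rounds, within each of which the agents act in arbitrary order. In the plane, a bounded number of rounds is enough.
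\end{abstract}

\section{Introduction}\label{sec:intro}

A group of ground, air or underwater vehicles can hold a shape by regulating a small number of its inter-agent distances. When each distance is the task of only one of the two agents concerned, the assignment of tasks is a directed graph, in which the edge $(u,v)$ means that $u$ keeps its distance to $v$. Informally, this graph is \emph{persistent} if all the agents can fulfil their tasks and if the shape is preserved when they do. It is \emph{minimally persistent} if no edge is superfluous. These notions were introduced for the plane in \cite{HADB} and for higher dimensions in \cite{YHFAB}. They are directed counterparts of rigidity and minimal rigidity.

The assignment may have to change during a mission, because an agent arrives or leaves, or because other links have become preferable. One would like to make this change in small steps, none of which endangers the shape. Hendrickx, Fidan, Yu, Anderson and Blondel \cite{HFYAB} showed that this is possible in the plane, by adapting the Henneberg sequences of rigidity theory \cite{TW} to directed graphs. Their general method removes agents until two are left and then rebuilds the formation. It takes a quadratic number of elementary operations, or a linear number of operations that may each reverse a long path. They suggested that a simpler operation, \emph{edge reorientation}, might do better. It consists in changing the head of one edge. They also raised the questions of an optimal reorganization algorithm and of decentralized execution, and they pointed out that three dimensions could be difficult for lack of a complete undirected theory.

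Distributed algorithms for maintaining minimal persistence were later proposed in \cite{WG}. The undirected theory has also advanced: a recent preprint \cite{Graver}, together with \cite{CJT}, gives a combinatorial description of rigidity in three dimensions. We do not use it, and we know of no such description in higher dimensions. In combinatorial optimization, our problem is an instance of the reconfiguration of common bases of two matroids, which is not always possible. It is possible for arborescences \cite{Ito}, which are the one-dimensional case, and for unions of arborescences \cite{KMS}. These two results hold inside any prescribed directed graph. The proof in \cite{KMS} rests on a description of the feasible graphs by cut conditions, which we do not have here.

In this paper, \emph{we show that edge reorientation solves the construction and reorganization problems in every dimension, at a cost proportional to the size of the requested change}. Suppose that two minimally persistent graphs in $\R^d$ have the same $n>d^3$ vertices and differ in $k$ edges. We transform one into the other by at most $4k+O(d^2)$ operations, each of which changes one edge. This bound does not depend on $n$, and no agent leaves the formation. Edge reversals are used only if the out-degrees have to change, and then at most $d(d+1)$ times.

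We assume that any agent can be asked to follow any other one. Whether a given reorientation is allowed is decided by a rank test, so our construction is not a combinatorial characterization of rigidity. As in \cite{HFYAB}, the results concern the graph and not the stability of a particular control law, which is a separate matter \cite{TZDS}.

Section \ref{sec:prelim} recalls the facts that we need and defines the operations. Section \ref{sec:release} contains the central argument. If $n>d^3$, an agent of out-degree $d$ that is followed by $t$ others can be relieved of all of them by at most $t+2d-2$ reorientations. This gives directed Henneberg sequences with steps of bounded size in every dimension. In Section \ref{sec:reorg}, one such agent serves as a relay for the whole formation, which leads to the bound stated above. In Section \ref{sec:rounds}, relays are used to create more relays. For fixed $d$ and $n\geq 2d^3$, a reorganization can then be executed in a logarithmic number of rounds with no coordination inside a round, and in a bounded number of rounds if $d=2$. Section \ref{sec:concl} lists some open questions.

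\section{Rigidity and persistence in dimension $d$}\label{sec:prelim}

Throughout the paper, $d\geq 2$ and $D=\binom{d+1}{2}$. We write $(u,v)$ for a directed edge with tail $u$ and head $v$, and $uv$ for an unordered pair. The out-degree, in-degree and total degree are $\deg^+$, $\deg^-$ and $\deg$. A graph is identified with its edge set when its vertices are clear.

\subsection{Minimally rigid graphs}

Give the vertices generic positions $p_v\in\R^d$, that is, positions whose coordinates are algebraically independent over the rationals. A \emph{motion} $m$ assigns an arbitrary vector $m(v)\in\R^d$ to each vertex. The \emph{row} of a pair $uv$ is the linear form
\[
m\longmapsto (p_u-p_v)\cdot\big(m(u)-m(v)\big),
\]
and $m$ \emph{strains} $uv$ if this number is nonzero. A directed edge has the row of its pair. The \emph{rank} of a graph is the rank of its rows, and the graph is \emph{independent} if its rows are. These notions do not depend on the generic positions chosen. An independent graph has at most one edge on each pair. A \emph{circuit} is a minimal dependent set of pairs.

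A pair is \emph{implied} by a graph if its row lies in the span of the rows of the graph. Equivalently, every motion that strains the pair strains some edge. A graph on $n\geq d$ vertices is \emph{rigid} if it implies all the pairs of its vertices, which happens exactly when its rank is $dn-D$. It is \emph{minimally rigid} if it is rigid and independent. We use the two classical Henneberg operations \cite{TW}, \cite[Section 11.1]{W96}.

\begin{prop}\label{prop:henneberg}
The following operations preserve independence:
\begin{itemize}
\item[(a)] adding a vertex joined to at most $d$ distinct vertices;
\item[(b)] removing an edge $uv$ and adding a vertex joined to $d+1$ distinct vertices that include $u$ and $v$ (edge splitting).
\end{itemize}
\end{prop}

By counting edges, (b) preserves minimal rigidity, and so does (a) when exactly $d$ edges are added. Deleting a vertex of degree $d$ also preserves minimal rigidity. It follows from (a) that every vertex of a circuit has degree at least $d+1$ in that circuit.

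We call $u$ a \emph{hub} of a graph if the graph implies $uw$ for each of its other vertices $w$.

\begin{lem}\label{lem:hubs}
A graph with $d$ hubs is rigid. If a motion strains some pair inside a set $W$, then at most $d-1$ vertices of $W$ belong to no strained pair inside $W$.
\end{lem}
\begin{proof}
By Proposition \ref{prop:henneberg}(a) and an edge count, the pairs that meet a given set of $d$ vertices form a rigid graph. Both statements follow.
\end{proof}

Let $G$ be minimally rigid. For each edge $e$ we fix a motion $m_e$ that strains $e$ and no other edge of $G$. The row of any pair $xy$ is a unique linear combination of the rows of $G$. The edges with a nonzero coefficient form the \emph{support} $S(xy)$. Thus
\begin{equation}\label{eq:support}
e\in S(xy)\iff m_e\text{ strains }xy\iff G-e+xy\text{ is minimally rigid.}
\end{equation}
The support of an edge consists of that edge. If $x$ and $y$ are not adjacent, then $S(xy)+xy$ is a circuit.

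\subsection{Minimally persistent graphs and their operations}

We refer to \cite{HADB,YHFAB} for the formal definition of persistence. We only need the following characterization.

\begin{prop}[\cite{HADB,YHFAB}]\label{prop:minper}
A directed graph is minimally persistent in $\R^d$ exactly when it is minimally rigid in $\R^d$ and all its out-degrees are at most $d$.
\end{prop}

A vertex $v$ of such a graph has $d-\deg^+(v)$ \emph{degrees of freedom}. Their total number is $D$, so at most $D$ vertices have out-degree less than $d$. A vertex of out-degree $0$ is a \emph{leader}. In three dimensions, shape maintenance requires the slightly stronger property of \emph{structural persistence}. A persistent graph in $\R^3$ has this property if and only if it has at most one leader \cite{YHFAB}, \cite[Section 2.2]{HYFA}.

A \emph{vertex addition} adds a vertex with $d$ outgoing edges to distinct vertices. An \emph{edge reversal} replaces $(u,v)$ by $(v,u)$, and is allowed when $v$ has a degree of freedom. Both preserve minimal persistence.

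An \emph{edge reorientation} replaces an edge $e=(u,v)$ by $(u,w)$, with $w\neq v$. It is allowed when the result is minimally persistent. Since no out-degree changes, (\ref{eq:support}) shows that this is the case exactly when $m_e$ strains $uw$, that is, when $G-e$ does not imply $uw$. In terms of agents, $u$ may switch from $v$ to $w$ if its distance to $w$ becomes free to vary when it drops its constraint towards $v$. In the sequel, an \emph{operation} is an allowed reorientation or reversal. Each operation can be undone by one of the same type.

\begin{lem}\label{lem:oneagent}
If two minimally persistent graphs $G$ and $G'$ on the same vertices differ only in edges leaving one vertex $z$, then $|G\setminus G'|$ reorientations transform $G$ into $G'$.
\end{lem}
\begin{proof}
Let $e\in G\setminus G'$. Since $G'$ is rigid, one of its edges is not implied by $G-e$. This edge lies in $G'\setminus G$, so it leaves $z$, and $e$ can be reoriented to it. We conclude by induction.
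\end{proof}

A vertex is \emph{spare} if it has out-degree $d$ and in-degree $0$. A spare vertex can be deleted, and it can take any $d$ other vertices as its out-neighbors. In particular, suppose that $n\geq d+2$ and that $u,v,w$ are other vertices with $u\notin\{v,w\}$. Then at most two reorientations make the spare vertex follow $v$ and $w$ but not $u$.

\section{Directed Henneberg sequences in every dimension}\label{sec:release}

To make a vertex $z$ spare, we would like to reorient its incoming edges one after the other. However, an edge may be \emph{blocked}, meaning that no reorientation of it is allowed. In the plane, take the edges
\[
(u,z),\quad (z,a),\quad (z,b),\quad (a,u),\quad (b,u),
\]
and add any number of vertices that follow $u$ and $a$. The graph is minimally persistent. Since $u$ is adjacent to all other vertices, $(u,z)$ stays blocked however the edges leaving $z$ are reoriented, so a third agent has to act. We first describe blocked edges, and then show that one action by a third agent is enough to unblock one of them.

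\subsection{Blocked edges}

The next lemma is a form of the known fact that the cone over a circuit is a circuit in the next dimension (see \cite{W83,GGJN,GGJ}). We include a direct proof.

\begin{lem}\label{lem:cone}
Let $H$ be an undirected graph in which $u$ is adjacent to all other vertices, and let $z\neq u$. If no circuit of $H$ contains $uz$, then no circuit of $H$ contains an edge incident to $z$.
\end{lem}
\begin{proof}
A linear relation among the rows of $H$ is a weighting $\omega$ of its edges such that $\sum_l\omega_{il}(p_i-p_l)=0$ at every vertex $i$, with $\omega_{il}=0$ for non-edges. By hypothesis, every such relation at every generic position has $\omega_{uz}=0$. Suppose that some relation has $\omega_{zj}\neq0$, so that $j\neq u$.

Move $j$ to $2p_j-p_u$ and leave the other vertices in place. The new position is again generic. For $i\notin\{u,j\}$, set
\[
\omega'_{ij}=\tfrac12\omega_{ij},\qquad
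\omega'_{iu}=\omega_{iu}+\tfrac12\omega_{ij},\qquad
\omega'_{ju}=\tfrac14\Big(\omega_{ju}-\sum_{l\neq u}\omega_{jl}\Big),
\]
and keep the other weights. To check that $\omega'$ is a relation at the new position, translate so that $p_u=0$. At $i\notin\{u,j\}$, the two modified terms have the same sum as before:
\[
\omega'_{ij}(p_i-2p_j)+\omega'_{iu}p_i=\omega_{ij}(p_i-p_j)+\omega_{iu}p_i .
\]
At $j$ we obtain
\[
\sum_{l\neq u}\omega'_{jl}(2p_j-p_l)+2\omega'_{ju}p_j=\tfrac12\sum_{l}\omega_{jl}(p_j-p_l)=0 .
\]
The equation at $u$ follows, since the left-hand sides of all the equations add up to zero. But $\omega'_{uz}=\omega_{zj}/2\neq0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:blocked}
If the edge $(u,z)$ of a minimally persistent graph $G$ is blocked, then $u$ is a hub of $G-z$.
\end{prop}
\begin{proof}
Let $e=(u,z)$, and let $H$ be the underlying undirected graph of $G$ together with all the pairs containing $u$. Since $e$ is blocked, $G-e$ implies every pair $uw$ with $w\neq z$. Hence $H-uz$ has the same span as $G-e$, and $uz$ lies in no circuit of $H$. If $w$ is not adjacent to $u$ in $G$, then $S(uw)+uw$ is a circuit of $H$. It avoids $z$ by Lemma \ref{lem:cone}, so $G-z$ implies $uw$.
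\end{proof}

\subsection{Unblocking an edge}

For a vertex $v$ of a minimally rigid graph $G$, let
\[
K(v)=\bigcup_{w\neq v}S(vw).
\]
These are the edges needed to fix the distances from $v$ to the other vertices. If $v$ has small degree, almost all the edges are needed.

\begin{lem}\label{lem:K}
If $G$ has $n$ vertices, then $|K(v)|\geq n-1$ and
\[
|G\setminus K(v)|\leq (d-1)\deg(v)-\tbinom d2 .
\]
\end{lem}
\begin{proof}
The $n-1$ pairs containing $v$ are independent and are implied by $K(v)$. This gives the first bound.

Let $W$ be the set of the other vertices, and let $H$ consist of the edges of $K(v)$ inside $W$. Then $|H|=|K(v)|-\deg(v)$. Joining $v$ to all of $W$ raises the rank of $H$ by at most $\deg(v)$, since all the edges obtained are implied by $K(v)$. As positions are generic, the same holds for any new vertex in place of $v$.

Now add $d$ new vertices to $H$, and join them to all of $W$ and to each other. The rank becomes at most $|H|+d\deg(v)+\binom d2$. On the other hand, this graph has $n-1+d$ vertices and is rigid by Lemma \ref{lem:hubs}, so its rank is $|G|+d(d-1)$. Comparing the two expressions gives the second bound.
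\end{proof}

\begin{prop}\label{prop:unblock}
Let $G$ be minimally persistent with $n>d^3$ vertices. Let $z$ have out-degree $d$ and in-degree $t\geq1$, and suppose that all the edges entering $z$ are blocked. Then $t\leq d-1$. Moreover, one of these edges can be unblocked by at most one reorientation of an edge leaving $z$, followed by one reorientation inside $G-z$.
\end{prop}
\begin{proof}
Let $W$ be the vertex set of $G-z$. This graph has $d(n-1)-D-t$ edges, so it is not rigid. Each in-neighbor of $z$ is one of its hubs by Proposition \ref{prop:blocked}, and Lemma \ref{lem:hubs} gives $t\leq d-1$. Fix an in-neighbor $u$ of $z$. We shall modify the graph so that $u$ is no longer a hub after deletion of $z$. All supports and motions $m_e$ below refer to $G$.

\emph{The motions of the edges leaving $z$.} Let $g$ be an edge leaving $z$. The motion $m_g$ strains no edge of $G-z$. Since $u$ is a hub of $G-z$,
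\begin{equation}\label{eq:hub}
m_g\text{ strains no pair inside $W$ that contains $u$.}
\end{equation}
It does strain some pair inside $W$. Indeed, the pairs inside $W$ and the $d+t-1\geq d$ edges at $z$ other than $g$ form a rigid graph, which implies $g$. By Lemma \ref{lem:hubs}, at most $d-1$ vertices of $W$ belong to no pair inside $W$ strained by $m_g$, and $u$ is one of them. Let $Y$ be the union of these exceptional sets over the $d$ choices of $g$. Then
\[
|Y|\leq 1+d(d-2)=(d-1)^2 .
\]

\emph{Choice of the edges to move.} We count the edges that lie outside $K(z)$, or are incident to $z$, or have their tail in $Y$. By Lemma \ref{lem:K}, and since $\deg(z)\leq 2d-1$, their number is at most
\[
d\deg(z)-\tbinom d2+d(d-1)^2\leq d^3-\tbinom d2<n-1\leq |K(u)| .
\]
There is therefore an edge $f\in K(u)\cap K(z)$ that is not incident to $z$ and whose tail $x$ is not in $Y$. Choose $w$ and $w'$ such that
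\[
f\in S(zw)\qquad\text{and}\qquad f\in S(uw').
\]
Since $f$ is not incident to $z$, the vertex $w$ is not adjacent to $z$, and $w'\neq z$. The circuit $S(zw)+zw$ has at least $d+1$ edges at $z$. Thus $S(zw)$ contains at least $d>t$ edges at $z$, and one of them, say $g$, leaves $z$. Since $x\notin Y$, there is a vertex $y\in W$ such that $m_g$ strains $xy$.

\emph{The reorientations.} If $m_f$ strains $xy$, we reorient $f$ to $(x,y)$ at once. Otherwise, we first reorient $g$ to $(z,w)$, which is allowed since $g\in S(zw)$. Both $m_f$ and $m_g$ strain $zw$, so there is $c\neq0$ such that $m_f-c\,m_g$ does not. This motion strains $f$ and no other edge of the new graph. It also strains $xy$, because $m_g$ does and $m_f$ does not. We can thus reorient $f$ to $(x,y)$.

In both cases the resulting graph $G'$ satisfies
\[
G'-z=(G-z)-f+(x,y).
\]
Choose $c'$ such that $m_f-c'm_g$ does not strain $xy$. This motion strains no edge of $G'-z$. It strains $uw'$, by (\ref{eq:hub}) and because $f\in S(uw')$. Hence $u$ is not a hub of $G'-z$, and $(u,z)$ is not blocked in $G'$ by Proposition \ref{prop:blocked}.
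\end{proof}

\subsection{Obtaining all minimally persistent graphs}

\begin{thm}\label{thm:release}
Let $G$ be minimally persistent in $\R^d$ with more than $d^3$ vertices, and let $z$ have out-degree $d$ and in-degree $t$. Then $z$ can be made spare by at most $t+2\min(t,d-1)$ reorientations. At most $\min(t,d-1)$ of them move an edge that is not incident to $z$.
\end{thm}
\begin{proof}
Whenever an edge entering $z$ is not blocked, reorient it. Whenever all of them are blocked, apply Proposition \ref{prop:unblock}. The latter happens at most once for each value of the in-degree of $z$, and only for values between $1$ and $\min(t,d-1)$.
\end{proof}

For a formation, this means that an agent without degrees of freedom can leave after each of its followers has changed one target and at most $d-1$ other links of the remaining formation have moved. This is a directed version, for a planned departure, of the closing ranks problem of \cite{EBM}. Read backwards, it gives an inductive construction.

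\begin{thm}\label{thm:construction}
Every minimally persistent graph in $\R^d$ with $n\geq d^3$ vertices can be obtained from one with $d^3$ vertices in $n-d^3$ steps, each consisting of a vertex addition followed by at most $3d-2$ reorientations. All the intermediate graphs are minimally persistent, and the out-degree of a vertex never changes.
\end{thm}
\begin{proof}
Suppose that $n>d^3$. At least $n-D$ vertices have out-degree $d$. If they all had in-degree greater than $d$, we would have $(d+1)(n-D)\leq dn-D$, and thus $n\leq dD\leq d^3$. One of them therefore has in-degree at most $d$. By Theorem \ref{thm:release}, at most $3d-2$ reorientations make it spare, and we delete it. We repeat this until $d^3$ vertices remain, and then reverse the sequence.
\end{proof}

\section{Reorganization using one spare agent}\label{sec:reorg}

Let $A$ and $B$ be minimally persistent graphs on the same $n$ vertices. We measure their difference by
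\[
k=|A\setminus B|=|B\setminus A|,\qquad
\delta=\sum_v\max\big(0,\deg_A^+(v)-\deg^+_B(v)\big).
\]
The number $\delta$ counts the degrees of freedom that change hands, and $\delta\leq\min(k,D)$. Any transformation of $A$ into $B$ needs at least $k$ operations, including at least $\delta$ reversals.

Even when $\delta=0$, the edges cannot always be sent directly to their destinations. For example, if $B$ is obtained from $A$ by reversing a directed cycle, no reorientation in $A$ creates an edge of $B$. We show that one spare agent removes all such deadlocks.

\subsection{The spare agent as a relay}

\begin{prop}\label{prop:relay}
Suppose that $n\geq d+2$, that $A$ and $B$ have the same out-degrees, and that $z$ is spare in both. Let $k_0=|(A-z)\setminus(B-z)|$. Then at most $4k_0+d$ reorientations transform $A$ into $B$. Every intermediate edge is incident to $z$ or belongs to $A\cup B$.
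\end{prop}
\begin{proof}
Let $W$ be the set of vertices other than $z$. Call an edge inside $W$ \emph{wrong} if it is not in $B$. We proceed in phases, each of which starts and ends with $z$ spare.

Let $G$ be the graph at the start of a phase, and let $(u,u')$ be a wrong edge. During the phase, the graph has the form
\[
[H,X]=H+(u,z)+\{(z,x):x\in X\}.
\]
Here $X$ is a set of $d$ vertices of $W-u$, the graph $H$ on $W$ is independent with $d|W|-D-1$ edges, and $[H,X]$ has the out-degrees of $B$. We say that $X$ \emph{braces} $H$ if $X+u$ contains a pair that is not implied by $H$. Adding that pair to $H$ gives a minimally rigid graph, so in this case $[H,X]$ is minimally persistent by Proposition \ref{prop:henneberg}(b).

To open the phase, we use at most one reorientation to make $z$ follow $u'$ but not $u$. We then reorient $(u,u')$ to $(u,z)$. This gives $[H,X]$ with $H=(G-z)-(u,u')$, and $X$ braces $H$ because of the pair $uu'$.

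Suppose now that the current graph is $[H,X]$. Since $B-z$ is rigid and $H$ is not, some edge $b=(x,y)$ of $B-z$ is not implied by $H$, and $H+b$ is minimally rigid. There are two cases.
\begin{itemize}
\item If $x=u$, we reorient $(u,z)$ to $b$. The vertex $z$ is spare again, and the phase ends.

\item If $x\neq u$, then $x$ has the same out-degree in $H$ as in $B$, so $H$ has a wrong edge $a=(x,v)$. Let $H'=H-a+b$, and note that $H'$ does not imply $a$. We claim that some set $X^*$ with $|X^*\setminus X|\leq3$ braces both $H$ and $H'$.

If $\{x,y,v\}-u$ has at most $d$ elements, we complete it to $X^*$ with elements of $X$. Then $X^*+u$ contains the pairs of both $a$ and $b$. Otherwise $d=2$, and $u,x,y,v$ are distinct. If two of the sets $\{x,y\}$, $\{x,v\}$, $\{y,v\}$ failed to brace $H$, then $H$ would imply five of the six pairs in $\{u,x,y,v\}$. These five pairs form a rigid graph in the plane, so $H$ would imply $b$. Thus at most one of the three sets fails for $H$. Likewise at most one fails for $H'$, and the claim follows.

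By Lemma \ref{lem:oneagent}, at most three reorientations lead to $[H,X^*]$. Reorienting $a$ to $b$ then gives $[H',X^*]$, and the phase continues.
\end{itemize}
No wrong edge is ever created, and the second case removes one, so each phase ends. A phase that removes $r$ wrong edges uses at most $2+4(r-1)+1\leq4r$ reorientations. When no wrong edge is left at the end of a phase, the graph on $W$ is $B-z$. At most $d$ further reorientations give $z$ its out-neighbors in $B$.
\end{proof}

\subsection{Transfer of degrees of freedom}

We now reduce the general case to that of Proposition \ref{prop:relay}. The first step is to obtain a common spare vertex.

\begin{lem}\label{lem:common}
Suppose that $n>d^3$. Let $U$ be a set of at most $2D$ vertices that contains every vertex having a degree of freedom in $A$ or in $B$. Then some vertex outside $U$ can be made spare in both graphs by at most $10d$ reorientations in total.
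\end{lem}
\begin{proof}
We have $n\geq d^3+1\geq3D$, so at least $n/3$ vertices lie outside $U$. The two graphs together have fewer than $2dn$ edges. Hence the two in-degrees of some vertex outside $U$ add up to less than $6d$. We apply Theorem \ref{thm:release} to this vertex in each graph.
\end{proof}

In \cite{HFYAB}, a degree of freedom is moved by reversing a whole path. A spare agent can carry it between any two vertices at constant cost.

\begin{lem}\label{lem:transfer}
Let $G$ be minimally persistent with more than $d^3$ vertices, and let $z$ be spare. Let $(u,v)$ be an edge of $G-z$, and let $x\neq u$ have a degree of freedom. Then at most eight operations, exactly two of which are reversals, transfer one degree of freedom from $x$ to $u$ and leave $z$ spare. Their effect on $G-z$ is to remove $(u,v)$, to change the head of at most one edge, and to add one edge.
\end{lem}
\begin{proof}
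With at most two reorientations, make $z$ follow $v$ and $x$ but not $u$. Reorient $(u,v)$ to $(u,z)$, which is allowed by Proposition \ref{prop:henneberg}(b). Reverse $(z,x)$, and then reverse $(u,z)$. Now $z$ has out-degree $d$ and in-degree $1$. By Theorem \ref{thm:release}, at most three reorientations make it spare, and at most one of them takes place inside $G-z$.
\end{proof}

\begin{prop}\label{prop:prepare}
Suppose that $n>d^3$. By at most $10d+8\delta$ operations in total, exactly $2\delta$ of which are reversals, $A$ and $B$ can be transformed into graphs $A'$ and $B'$ that have the same out-degrees and a common spare vertex $z$, and that satisfy
\[
|(A'-z)\setminus(B'-z)|\leq k+\delta+10d .
\]
If $A$ and $B$ each have at most one leader, so does every intermediate graph.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:common}, with $U$ the set of vertices having a degree of freedom in $A$ or $B$. This gives $z$ and $B'$, and increases the difference between the two graphs by at most $10d$ edges.

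Next apply Lemma \ref{lem:transfer} $\delta$ times to the first graph. Each time, take for $u$ a vertex whose out-degree is larger than in $B'$, for $(u,v)$ an edge that is not in $B'$, and for $x$ a vertex whose out-degree is smaller than in $B'$. Among the edges not incident to $z$, each transfer removes one that is not in $B'$ and creates at most two. This gives the stated bound.

For the last claim, take the leader of $B$ as $u$ only when there is no other choice. The out-degree of $z$ is always at least $d-1$, and every other out-degree moves monotonically from its value in $A$ to its value in $B$. A new leader can thus appear only at the very last reversal, after which the out-degrees are those of $B$.
\end{proof}

\subsection{The distance between two minimally persistent graphs}

\begin{thm}\label{thm:reorg}
Let $A$ and $B$ be minimally persistent in $\R^d$ on the same $n>d^3$ vertices. Then $A$ can be transformed into $B$ by at most
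\[
4k+12\delta+51d=4k+O(d^2)
\]
operations. Exactly $2\delta\leq d(d+1)$ of them are edge reversals, and the others are edge reorientations. Every intermediate graph is minimally persistent and has only $O(d^2)$ edges outside $A\cup B$. If $d=3$ and both $A$ and $B$ are structurally persistent, then so is every intermediate graph.
\end{thm}
\begin{proof}
Take $A'$ and $B'$ from Proposition \ref{prop:prepare}. Go from $A$ to $A'$, then to $B'$ by Proposition \ref{prop:relay}, and then to $B$ by undoing the operations that led from $B$ to $B'$. The number of operations is at most
\[
(10d+8\delta)+4(k+\delta+10d)+d .
\]
An intermediate edge outside $A\cup B$ was either created by one of the operations of Proposition \ref{prop:prepare}, or is one of the at most $d+1$ edges at $z$ in Proposition \ref{prop:relay}. The claim on structural persistence follows from Proposition \ref{prop:prepare}, since reorientations do not change the leaders.
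\end{proof}

Some bound on $n$ is needed in this theorem. For $n=d+1$ the underlying graph is complete and no reorientation is possible, although different orientations can have the same out-degrees. Small formations can be handled if reversals are used freely. The argument adapts the path and cycle reversals of \cite[Section 3]{HFYAB}.

\begin{prop}\label{prop:small}
Any two minimally persistent graphs on the same $n\geq d$ vertices can be transformed into each other by reorientations and reversals.
\end{prop}
\begin{proof}
The set $R$ of vertices reachable from a given vertex spans fewer than $d|R|$ edges, so it contains a vertex with a degree of freedom. A directed path that ends at such a vertex can be reversed one edge at a time, starting from its end. The same holds for a directed cycle through such a vertex. To reverse any other directed cycle, we reverse a shortest path from the cycle to a vertex with a degree of freedom, then reverse the cycle, and finally restore the path.

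This has two consequences. First, any edge $(v,u)$ can be turned around by a sequence of reversals. Indeed, take a path from $u$ to a vertex with a degree of freedom. Together with $(v,u)$, it either forms a longer path or contains a cycle through $(v,u)$.

Second, reversals connect any two minimally persistent orientations of the same graph. In the first orientation, follow edges on which the two disagree for as long as possible. The walk either closes a cycle or stops at a vertex whose out-degree is smaller than in the second orientation. Reversing this cycle or path reduces the disagreement.

It remains to change the underlying graph. By basis exchange, it is enough to pass from $F-b$ to $F-a$, where both are minimally rigid. Then $F$ contains a unique circuit. This circuit contains $a$ and $b$, and removing any of its edges from $F$ leaves a minimally rigid graph. Since circuits are connected, we may assume that $a=uv$ and $b=uw$ share a vertex. We direct $a$ away from $u$ and reorient it to $(u,w)$.
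\end{proof}

\begin{cor}\label{cor:distance}
For each $d\geq2$ there is a constant $c_d$ with the following property. For all minimally persistent graphs $A$ and $B$ on the same $n\geq d$ vertices, the least number of operations transforming $A$ into $B$ lies between $k$ and $4k+c_d$.
\end{cor}
\begin{proof}
Use Theorem \ref{thm:reorg} for $n>d^3$, and Proposition \ref{prop:small} for the finitely many remaining graphs.
\end{proof}

Proposition \ref{prop:small} also shows that the initial graphs of Theorem \ref{thm:construction} can all be obtained from one oriented complete graph on $d$ vertices. The number of vertex additions and operations needed for this is bounded in terms of $d$.

\begin{rem}
In the plane, reorienting $(u,v)$ to $(u,w)$ amounts to a directed edge splitting whose new vertex follows $v$ and $w$, and then a reverse edge splitting. The distance defined in \cite[Section 3.4]{HFYAB} is therefore $O(k)$ for graphs on the same vertices. For arbitrary graphs, we can first equalize the vertex sets by vertex additions. This replaces the quadratic bound given there by a linear one.
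\end{rem}

\begin{rem}
The sequences of Theorems \ref{thm:release}--\ref{thm:reorg} can be found with polynomially many independence tests, since the two reorientations of Proposition \ref{prop:unblock} can be found by exhaustive search. Each test takes deterministic polynomial time in the plane \cite{JH}. In any dimension it takes randomized polynomial time, by computing a rank at random positions.
\end{rem}

\section{Concurrent reorganization}\label{sec:rounds}

In Section \ref{sec:reorg} the agents act one at a time. A large formation should let many agents act together, without relying on their switching at exactly the same instant. We therefore define a \emph{round} as a set of reorientations of distinct edges such that performing \emph{any subset} of them gives a minimally persistent graph. The agents may execute a round in any order and with any delays, provided that it is finished before the next one starts. A single reversal also counts as a round. The inverse of a round is a round. The same notion is used for loop-free updates of routes in communication networks \cite{LMS}.

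\subsection{Several relays at once}

Fix a set $Q$ of $d$ vertices. A spare vertex is \emph{parked} if its out-neighbors are the vertices of $Q$. If $G$ is a graph whose vertex set contains $Q$, and $Z$ is a set of additional vertices, we write $G^Z$ for $G$ with the vertices of $Z$ added and parked.

\begin{prop}\label{prop:parallel}
Let $G$ be minimally persistent with at least $d+1$ vertices, and let $G'$ be obtained from $G$ by $\ell$ reorientations. If $|Z|=s\geq1$, then $G^Z$ can be transformed into $(G')^Z$ by at most $6\ell$ reorientations grouped in at most $4\lceil\ell/s\rceil$ rounds.
\end{prop}
\begin{proof}
By cutting the sequence into pieces, we may assume that $\ell\leq s$. Since $G$ and $G'$ have the same out-degrees, we can list the edges of $G\setminus G'$ as $(u_i,v_i)$ and those of $G'\setminus G$ as $(u_i,w_i)$, using at most $\ell$ indices. Assign a different vertex $z_i\in Z$ to each index. The four rounds are the following.
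\begin{enumerate}
\item Each $z_i$ moves at most two of its edges to distinct new heads, so as to follow $v_i$ and $w_i$ but not $u_i$. The new heads are vertices of $G$ outside $Q$.
\item Each edge $(u_i,v_i)$ is reoriented to $(u_i,z_i)$.
\item Each edge $(u_i,z_i)$ is reoriented to $(u_i,w_i)$.
\item Each $z_i$ is parked again.
\end{enumerate}
During the first and last rounds, the vertices of $Z$ are spare and have $d$ distinct out-neighbors. Any subset of the second round gives a graph obtained from $G$ by vertex additions and by splitting distinct edges $(u_i,v_i)$. Any subset of the third round gives a graph obtained from $G'$ by vertex additions and by splitting distinct edges $(u_i,w_i)$. All these graphs are minimally persistent by Propositions \ref{prop:henneberg} and \ref{prop:minper}.
\end{proof}

\subsection{A logarithmic number of rounds}

A formation need not contain any spare agent. However, Theorem \ref{thm:release} provides a first one, and Proposition \ref{prop:parallel} allows $s$ spare agents to produce $s$ more in $O(d)$ rounds.

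\begin{thm}\label{thm:rounds}
Let $A\neq B$ be minimally persistent in $\R^d$ on the same $n\geq2d^3$ vertices. Then $A$ can be transformed into $B$ by $O(k+d)$ operations grouped in
\[
O\big(\delta+d\log(k+1)\big)
\]
rounds, where the implied constants are absolute. Exactly $2\delta$ of the operations are reversals. If $d=3$ and both $A$ and $B$ are structurally persistent, then so is every intermediate graph.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:prepare} with one operation per round, and call the common spare vertex $z_1$. No out-degree will change after this, which proves the last two claims. Choose $Q$ not containing $z_1$, and park $z_1$ in both graphs. Let $A_1$ and $B_1$ be the graphs that remain when $z_1$ is deleted.

Let $s=\lceil k/(4d)\rceil$. Since $k<dn$, we have $n-s>3n/4-1>d^3$. We first define auxiliary graphs $A_i$ and $B_i$ for $i\leq s$, on the same $n-i$ vertices and with the same out-degrees. Given $A_i$ and $B_i$ with $i<s$, apply Lemma \ref{lem:common}, letting $U$ consist of $Q$ and of the vertices with a degree of freedom. This is possible since $|U|\leq d+D\leq2D$. We obtain a vertex $z_{i+1}\notin Q$ that has been made spare in both graphs. Park it, and let $A_{i+1}$ and $B_{i+1}$ be the graphs that remain when it is deleted. Put $Z_i=\{z_1,\dots,z_i\}$.

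Let $i<j\leq\min(2i,s)$. Parked vertices have no influence on which reorientations are allowed among the other vertices. By concatenating the sequences above, we thus obtain $A_j^{Z_j\setminus Z_i}$ from $A_i$ by at most $11d(j-i)\leq11di$ reorientations. Proposition \ref{prop:parallel}, applied with $Z=Z_i$, transforms $A_i^{Z_i}$ into $A_j^{Z_j}$ in at most $44d$ rounds and with at most $66d(j-i)$ reorientations.

We start from $A_1^{Z_1}$ and repeatedly take $j=\min(2i,s)$. This reaches $A_s^{Z_s}$ in at most $44d\lceil\log_2s\rceil$ rounds and with $O(ds)$ reorientations. The same holds for $B_s^{Z_s}$.

Finally,
\[
|A_s\setminus B_s|\leq k+\delta+10ds\leq18ds .
\]
By Theorem \ref{thm:reorg}, $O(ds)$ reorientations transform $A_s$ into $B_s$. By Proposition \ref{prop:parallel}, $O(d)$ rounds with $O(ds)$ reorientations then transform $A_s^{Z_s}$ into $B_s^{Z_s}$. We reach $B$ by undoing the rounds that led from $B$ to $B_s^{Z_s}$. Since $ds\leq k/4+d$ and $\delta\leq k$, the total number of operations is $O(k+d)$.
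\end{proof}

\subsection{A bounded number of rounds in the plane}

For $d=2$, the spare agents can all be created together. We use Laman's theorem \cite{Laman}: a graph with $n$ vertices and $2n-3$ edges is minimally rigid in the plane if and only if every set $X$ of at least two vertices spans at most $2|X|-3$ edges. Write $Q=\{q_0,q_1\}$. If $\deg^+(q_0)=0$, $\deg^+(q_1)=1$ and the other out-degrees are $2$, then Laman's inequality holds automatically for every $X\supseteq Q$, by summing out-degrees.

\begin{lem}\label{lem:plane}
Let $G$ be minimally persistent in the plane. Suppose that $q_0$ is a leader and that $(q_1,q_0)$ is the only edge leaving $q_1$. Let $P$ be a set of vertices disjoint from $Q$. Then two rounds, which move only edges leaving $P$, make every vertex of $P$ follow $q_0$ and $q_1$.
\end{lem}
\begin{proof}
Every vertex outside $Q$ has a directed path to $q_1$. Otherwise the set $X$ of vertices reachable from it would span at least $2|X|-2$ edges. Choose a tree of shortest directed paths to $q_1$. It contains every vertex except $q_0$, and each vertex outside $Q$ is left by one tree edge and one other edge.

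In the first round, each vertex of $P$ sends its non-tree edge to $q_0$, unless that edge already ends there. After any subset of these reorientations, a set $X$ can span a new edge only if $q_0\in X$. We may assume that $q_1\notin X$. The out-degrees in $X$ then add up to $2|X|-2$, and some tree edge leaves $X$. Laman's inequality thus holds.

In the second round, each vertex of $P$ sends its tree edge to $q_1$, unless that edge already ends there. A set $X$ can span a new edge only if it contains $q_1$ and some $v\in P$. We may assume that $q_0\notin X$. The out-degrees in $X$ then add up to $2|X|-1$, and both $(q_1,q_0)$ and $(v,q_0)$ leave $X$. Laman's inequality holds again.
\end{proof}

\begin{thm}\label{thm:plane}
Let $A\neq B$ be minimally persistent in the plane on the same $n\geq16$ vertices. Then $A$ can be transformed into $B$ by $O(k)$ reorientations and $O(1)$ reversals, grouped in $O(1)$ rounds.
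\end{thm}
\begin{proof}
Create a common spare vertex by Lemma \ref{lem:common}, and choose $Q$ not containing it. In each graph, at most three applications of Lemma \ref{lem:transfer} give $\deg^+(q_0)=0$ and $\deg^+(q_1)=1$. The edge leaving $q_1$ can then be sent to $q_0$, since only sets containing $Q$ gain an edge. This takes $O(1)$ operations in total.

Let $s=\lceil k/8\rceil$, so that $n-s>8$. The two graphs together have fewer than $4n<5(n-2)$ edges. There is thus a set $Z$ of $s$ vertices outside $Q$ whose in-degrees in the two graphs add up to at most $5s$. In each graph, apply Lemma \ref{lem:plane} to the set consisting of $Z$ and of its in-neighbors. After $O(s)$ reorientations, the graphs have the form $A_0^Z$ and $B_0^Z$. Here $A_0$ and $B_0$ have the same out-degrees and differ in $O(s)$ edges. Theorem \ref{thm:reorg} and Proposition \ref{prop:parallel} connect $A_0^Z$ to $B_0^Z$ by $O(s)$ reorientations in $O(1)$ rounds. We finish by undoing the rounds applied to $B$.
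\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Edge reorientation, suggested in \cite{HFYAB} as a possible simplification in the plane, gives a theory of construction and reorganization in every dimension. Once there are more than $d^3$ agents, any agent without degrees of freedom can be made spare, at a cost that exceeds its in-degree by at most $2d-2$. One spare agent then allows any reorganization at a cost proportional to the number of edges that must change, and several allow the agents to act concurrently.

Several questions remain. We do not know the best threshold on $n$, nor the best constant in place of $4$ in Theorem \ref{thm:reorg}. We also do not know whether a bounded number of rounds suffices for $d\geq3$, and we have treated structural persistence only for $d=3$.

Two further questions matter for applications. Our relays may have to follow distant agents, and it would be useful to know the cost of a reorganization when the sensing range is limited. Moreover, although the agents need no coordination inside a round, the rounds are planned with knowledge of the whole graph. Computing them in a distributed way is a natural next step.

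\end{document}
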